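\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\unif}{\stackrel{\scriptscriptstyle ?}{=}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}

\begin{document}
\title{Schematic Unification: Undecidability for a Single Rule, and Decidable Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidable and Decidable Schematic Unification}
\institute{}
\maketitle

\begin{abstract}
Schematic unification asks whether a unification problem remains unifiable under all iterations of a substitution schema acting on indexed variables. Cerna gave an algorithm for uniform schemata, stated that it is terminating, sound, and complete for $\infty$-stable problems, and conjectured that stability is unnecessary. We refute the conjecture and prove that schematic unification is $\Pi^0_1$-complete, already for one equation and one fixed primitive rule. It is also undecidable on primitive $\infty$-stable problems, so no algorithm has the three stated properties. We then replace stability by a bound $w$ on the \emph{width} of a problem. Our algorithm is sound for all schemata and terminates in space polynomial in $w$ and the input size, with indices in unary. It is complete for problems of width at most $w$ over \emph{steady} schemata, which include the self-recursive uniform ones and allow mutual recursion. Under a finiteness condition on cycles, the same holds for \emph{progressive} schemata, which may mix index shifts. For these two kinds of schemata we give a polynomial-time recognizable class of problems on which schematic unification is EXPSPACE-complete.
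\end{abstract}

\section{Introduction}

Take the rules $L_i\mapsto f(X_{i+1},L_{i+1})$ and $M_i\mapsto f(g(X_i),M_{i+1})$, for $i\geq 0$, and apply them $n$ times to $L_0\unif M_0$. The result decomposes into $X_1\unif g(X_0),\dots,X_n\unif g(X_{n-1})$ and $L_n\unif M_n$, so it is unifiable. First-order unification confirms this for any given $n$. \emph{Schematic unification}~\cite{Cerna23} asks the question for all $n$ at once. It arises in the analysis of inductive proofs by resolution, where a single finite object has to refute a whole sequence of clause sets~\cite{CLL21}.

The main result of Cerna~\cite[Theorems 6--8]{Cerna23} states that a certain algorithm for uniform problems is terminating and sound, and that it is complete for $\infty$-stable problems. He conjectures that all uniform problems are $\infty$-stable, and that the algorithm is complete for all of them.

The example above refutes both conjectures (Example~\ref{ex:chain}), and no other algorithm can succeed. Schematic unification is $\Pi^0_1$-complete for a single equation and a single fixed primitive rule with one recursive occurrence, over one binary function symbol (Theorem~\ref{thm:one}). Moreover, it is undecidable on primitive problems that are known to be $\infty$-stable (Theorem~\ref{thm:stable}). Hence Theorems 6--8 of~\cite{Cerna23} cannot all hold as stated, and a completeness theorem needs a different hypothesis.

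We propose \emph{width} (Definition~\ref{def:width}), and give an algorithm that takes a bound $w$ and is terminating and sound for arbitrary schemata. It is complete for problems of width at most $w$ if the schema is \emph{steady}, or if it is \emph{progressive} (Definition~\ref{def:schema}) and a finiteness condition holds (Theorem~\ref{thm:complete}). Both kinds of schemata allow mutual recursion and the second allows non-uniform shifts, two extensions left open in~\cite{Cerna23}. For \emph{tame} problems over such schemata, which can be recognized in polynomial time, the remaining hypotheses hold automatically with an exponential $w$. Schematic unification is EXPSPACE-complete on this class (Theorem~\ref{thm:tame}). The class contains our opening example. It does not contain all $\infty$-stable problems, which Theorem~\ref{thm:stable} rules out.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:schematic} translates schematic problems into periodic systems of equations. Section~\ref{sec:undec} contains the undecidability results. Section~\ref{sec:props} studies width, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:concl} lists open questions.

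\subsection{Related work}

The special case of \emph{semiloop unification} was studied in~\cite{Cerna21}, which gives a sufficient condition for unifiability but no decision procedure. Leitsch and Lolic~\cite[Theorem 3.4]{LL24} prove undecidability for a much richer language of term schemata, by reduction from an equivalence problem for such terms.

The closest work on the negative side is by Devienne, Leb\`egue and Routier~\cite{DLR93}, who prove that halting is undecidable for one binary Horn clause. The idea of forcing equations $X_{\alpha i+\beta}\unif Y_{\gamma i+\epsilon}$ by unifying lists that advance at different rates is theirs. From it, undecidability for schemata with several rules is a short step. What we add is the reduction to one rule with one recursive occurrence, through a difference list that keeps extending itself, and the construction of stable instances. The latter makes every computation step decrease the register, a device used by Grabmayer et al.~\cite[Theorem 69]{GEHKM12} for stream specifications.

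On the positive side, searching for a cycle among finite windows is the usual method for periodically specified problems~\cite{Orlin81}, and offsets written in binary are known to raise their complexity to EXPSPACE~\cite{MHRS98}. Here we must also handle classes of unbounded extent and the occurs check. The offset computation in Section~\ref{sec:tame} follows the idea of unifying weighted graphs~\cite{Devienne90,DLD93}. The simulation of monotone gates by unification goes back to~\cite{DKM84}.

\section{Preliminaries}\label{sec:prelim}

A variable $X_i$ consists of a \emph{symbol} $X$ and an \emph{index} $i\in\Nat$. Terms are finite first-order terms over such variables. We write $\VV(\cdot)$ for the set of variables of an expression, and $\sh_d$ for the operation that adds $d$ to every index. The function symbol $f$ is always binary, and $[t_1,\dots,t_k\mid t]$ abbreviates $f(t_1,f(t_2,\dots f(t_k,t)\dots))$. In complexity statements the signature is part of the input and $X_i$ has size $i+1$. A possibly infinite set of equations is \emph{consistent} if each finite subset is unifiable.

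A \emph{graph} is a set of nodes together with a set of pairs of nodes, called \emph{links}. Some nodes are labelled by a function symbol and have one child for each argument; the child relation is well-founded. Reading nodes as variables, a graph is a set of equations: $u\unif g(u_1,\dots,u_k)$ for each labelled node $u$, and $u\unif v$ for each link.

An equivalence relation on the nodes is \emph{closed} if it contains the links and relates corresponding children of any two related nodes with the same label. It has a \emph{clash} if it relates two nodes with different labels. Draw an edge from the class of each labelled node to the class of each of its children. The relation is \emph{valid} if it has no clash and these edges form no \emph{cycle}.

\begin{proposition}\label{prop:valid}
A graph is consistent iff its least closed relation is valid, iff some closed relation on it is valid.
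\end{proposition}
\begin{proof}
For finite graphs this is the classical criterion for unifiability~\cite{BS01,PW78}. The general case follows because a clash or cycle of the least closed relation is derived from finitely many nodes and links, and is inherited by every closed relation.\qed
\end{proof}

\section{Schematic Unification and Periodic Systems}\label{sec:schematic}

\begin{definition}[Schema]\label{def:schema}
A \emph{schema} $\Theta$ assigns a term $B(L)$, its \emph{base}, to each of finitely many \emph{recursive} symbols $L$. Variables with other symbols are \emph{side} variables. The substitution $\theta$ maps each recursive variable $L_i$ to $\sh_i(B(L))$ and fixes the side variables. The schema is
\begin{itemize}
\item \emph{steady} if there are numbers $\delta(L)\in\Nat$ such that every recursive variable in $B(L)$ has the form $M_{\delta(L)}$ with $\delta(M)=\delta(L)$ (we put $\delta(L)=1$ if this leaves it undetermined);
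\item \emph{uniform} if it is steady and always $M=L$, and \emph{primitive} if moreover $\delta\leq 1$;
\item \emph{progressive} if no base is a variable and the relation ``$M_0$ occurs in $B(L)$'' on recursive symbols has no cycle.
\end{itemize}
\end{definition}

Read literally, Definition 2 of~\cite{Cerna23} also allows the base of $L$ in a uniform schema to use one recursive symbol different from $L$. Its examples of uniform schemata do not, and it lists mutual recursion as future work, so we use the narrower, self-recursive notion. Our negative results hold a fortiori for the wider one.

\begin{definition}[Schematic Unifiability~\cite{Cerna23}]
A \emph{problem} $\UU_\Theta$ is a finite set of equations $\UU$ with a schema $\Theta$. It is \emph{schematically unifiable} if every \emph{instance} $\UU\theta^n$, $n\geq0$, is unifiable.
\end{definition}

This property is in $\Pi^0_1$. If an instance is unifiable, so are all earlier ones.

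A recursive variable can be unfolded in one place of an instance and still be free in another. To account for this, introduce a copy $x^{(k)}$ of each recursive variable $x$ for each \emph{stage} $k\in\Nat$. Let $t^{(k)}$ be $t$ with its recursive variables replaced by their copies of stage $k$, and put
\[
\mathcal{E}=\UU^{(0)}\cup\{x^{(k)}\unif (x\theta)^{(k+1)}\mid x\text{ recursive},\ k\in\Nat\}.
\]

\begin{lemma}\label{lem:staged}
$\UU_\Theta$ is schematically unifiable iff $\mathcal{E}$ is consistent.
\end{lemma}
\begin{proof}
If $\sigma$ unifies $\UU\theta^n$, map $x^{(k)}$ to $x\theta^{n-k}\sigma$ for $k\leq n$, and each side variable $y$ to $y\sigma$. This solves $\UU^{(0)}$ and all equations with $k<n$. Conversely, finitely many equations of $\mathcal{E}$ imply $(\UU\theta^n)^{(n)}$, which is a renaming of $\UU\theta^n$.\qed
\end{proof}

The set $\mathcal{E}$ has two dimensions, index and stage. We want only one.

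\begin{definition}[Periodic System]
A \emph{periodic system} $P=(E_0,E)$ consists of finite sets of \emph{initial} and \emph{periodic} equations. It stands for $E_0\cup\bigcup_{n\geq0}\sh_n(E)$. Let $T$ contain the subterms of $E_0\cup E$, and with each variable $X_{e+1}$ also $X_e$. The graph $G(P)$ has the nodes $(t,n)\in T\times\Nat$, where $n$ is the \emph{layer}. A node $(g(t_1,\dots,t_k),n)$ has label $g$ and children $(t_i,n)$. The links join
\begin{enumerate}
\item $(s,0)$ and $(t,0)$, for $s\unif t\in E_0$;
\item $(s,n)$ and $(t,n)$, for $s\unif t\in E$ and $n\in\Nat$;
\item $(X_{e+1},n)$ and $(X_e,n+1)$, for $X_{e+1}\in T$ and $n\in\Nat$.
\end{enumerate}
The least closed relation on $G(P)$ is written $\sim_P$.
\end{definition}

The node $(t,n)$ names the term $\sh_n(t)$, and links of the third kind connect all names of the same variable. So $P$ is consistent iff $G(P)$ is.

\begin{definition}[Translation]
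If $\Theta$ is not steady, $P(\UU_\Theta)$ has the initial equations $\UU$ and the periodic equations $L_0\unif B(L)$.

If $\Theta$ is steady, let $C$ be the set of indices of recursive variables in $\UU$. Start with $\UU$ as initial equations. For each recursive $L$ and each $c\in C$, take a new symbol $L^c$ and add a periodic equation $L^c_0\unif t$, as follows.
\begin{itemize}
\item If $\delta(L)>0$, then $t$ is $B(L)$ with each recursive symbol $M$ replaced by $M^c$. In $\UU$, replace $L_c$ by $L^c_c$.
\item If $\delta(L)=0$, then $t$ is $B(L)$ with each recursive $M_0$ replaced by $M^c_1$ and each side variable $X_e$ by $X^{c+e}_0$. Each new symbol $X^j$ comes with the initial equation $X^j_0\unif X_j$ and the periodic equation $X^j_0\unif X^j_1$. In $\UU$, replace $L_c$ by $L^c_0$.
\end{itemize}
\end{definition}

The translation takes polynomial time.

\begin{lemma}\label{lem:trans}
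Let $P=P(\UU_\Theta)$. If $P$ is consistent, then $\UU_\Theta$ is schematically unifiable. The converse holds if $\Theta$ is steady. It also holds if $\Theta$ is progressive and every class of $\sim_P$ that lies on a cycle is finite.
\end{lemma}
\begin{proof}
First let $\Theta$ be steady. From $\mathcal{E}$, drop the equations that define copies not of the form $M^{(k)}_{c+k\delta(M)}$ with $c\in C$. From $P$, drop those that define $M^c_j$ with $\delta(M)>0$ and $j\notin c+\delta(M)\Nat$. Each variable so defined is absent from the retained equations and is defined only once, and the definitions are acyclic because the stage or the index increases. Hence consistency is unaffected. In what remains of $P$, eliminate each $X^j_n$ in favour of $X_j$. The two remainders now coincide under the bijection that sends $M^{(k)}_{c+k\delta(M)}$ to $M^c_{c+k\delta(M)}$ if $\delta(M)>0$, and to $M^c_k$ otherwise. Lemma~\ref{lem:staged} gives both directions.

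Now suppose that $\Theta$ is not steady. Then $P$ arises from $\mathcal{E}$ by identifying all copies of each variable, so $\mathcal{E}$ is consistent if $P$ is. For the converse, assume the two hypotheses and that $\mathcal{E}$ is consistent. We show that $\sim_P$ is valid.

Present $\mathcal{E}$ by a graph whose nodes $(t,n,k)\in T\times\Nat^2$ name the terms $\sh_n(t)^{(k)}$. Its links join $(s,0,0)$ and $(t,0,0)$ for $s\unif t\in\UU$, the nodes $(L_0,n,k)$ and $(B(L),n,k+1)$, and any two names of the same variable. Its least closed relation $\simeq$ is valid. Forgetting $k$ maps $\simeq$ into $\sim_P$, since the inverse image of $\sim_P$ is closed.

Unfold each $\simeq$-class into a possibly infinite tree, with distinct variables for the classes that have no labelled node. As no base is a variable, the tree of $(t,n,k)$ is the limit of $\sh_n(t)\theta^j$ for $j\to\infty$, with each side variable replaced by its own tree. This does not depend on $k$, so every node of $G(P)$ receives a tree. Having the same tree is a closed relation. Thus $\sim_P$-related nodes have the same tree, and $\sim_P$ has no clash.

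Suppose $\sim_P$ has a cycle $c_0\to c_1\to\dots\to c_0$. For each $j$ there is an argument position that leads from every labelled node of $c_j$ into the next class. Start at a node $(t,n,k)$ with $(t,n)\in c_0$ and walk as follows.
\begin{itemize}
\item From a labelled node, go to the child prescribed by the cycle.
\item From $(L_e,n,k)$ with $L$ recursive, go to $(B(L),n+e,k+1)$.
\item From a side variable, go to a labelled node in its $\simeq$-class. One exists, because the nodes of $c_j$ have a tree that is not a variable.
\end{itemize}
The last two moves stay within a $\simeq$-class and end at a labelled node. The walk is infinite, and its layers are bounded because the $c_j$ are finite. If it eventually avoided side variables, its layers would be unbounded, since $\Theta$ is progressive. So it meets some side variable twice, with a move to a child in between. This is a cycle of $\simeq$, a contradiction.\qed
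\end{proof}

\begin{example}
Let $B(L)=g(L_1)$ and $\UU=\{L_0\unif L_1\}$. All instances $g^n(L_n)\unif g^n(L_{n+1})$ are unifiable, although $\{L_0\unif L_1,\ L_0\unif g(L_1)\}$ is not. This is why the translation of steady schemata keeps the symbols $L^0$ and $L^1$ apart.
\end{example}

\section{Undecidability of Primitive Schematic Unification}\label{sec:undec}

We use two-counter machines whose counters are the exponents of $2$ and $3$ in a single register. A \emph{machine} has a finite set $Q$ of states, a start state $q_0$ and a halting state $h\neq q_0$. Its configurations are the pairs in $Q\times\Nat$. Each state $q\neq h$ has one instruction, with $p\in\{2,3\}$:
\begin{itemize}
\item $\mathsf{mul}(p,q')$ sends $(q,i)$ to $(q',pi)$;
\item $\mathsf{div}(p,q',q'')$ sends $(q,pi)$ to $(q',i)$, and $(q,pi+r)$ to $(q'',pi+r)$ for $0<r<p$.
\end{itemize}
A configuration \emph{halts} if it leads to state $h$. By Minsky's theorem~\cite[Chapter 14]{Minsky67}, it is $\Sigma^0_1$-complete whether $(q_0,1)$ halts in a given machine, and there is a fixed machine for which $\{j\mid (q_0,j)\text{ halts}\}$ is $\Sigma^0_1$-complete. The step function is a finite union of \emph{affine pieces}
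\begin{equation}\label{eq:piece}
(q,\alpha i+\beta)\mapsto(q',\gamma i+\epsilon)\qquad(i\in\Nat),
\end{equation}
where $\alpha,\gamma\geq1$.

\subsection{A Single Rule}

A rule $L_i\mapsto f(s_i,L_{i+1})$ only produces a list, and a finite term can inspect only its beginning. The next lemma shows that an equation imposed on the first element can nevertheless reproduce itself forever.

\begin{lemma}\label{lem:gadget}
For every finite nonempty set of equations $E$ there is a term $s$, with variable symbols $X$ and $W$ only, that has the following property. From any finite unifiable set $E_0$ over the variable symbols of $E$, one can compute a term $t$, with variable symbol $Y$ only, such that $(E_0,E)$ is consistent iff $\{L_0\unif t\}$ is schematically unifiable for $B(L)=f(s,L_1)$. The construction introduces no function symbol other than $f$.
\end{lemma}
\begin{proof}
Let $V^1,\dots,V^{d-1}$, with $d\geq2$, include the variable symbols of $E$. Rename $V^j_i$ to $X_{di+j}$ throughout, and combine $E$ into one equation $u\unif v$ by forming lists. Write $u_i$ for $\sh_i(u)$, and likewise for the terms $v$, $r$ and $s$. The system has become
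\begin{equation}\label{eq:data}
E_0\cup\{u_i\unif v_i\mid d\text{ divides }i\},
\end{equation}
and contains only \emph{data} variables, meaning $X_j$ with $d\nmid j$. Put
\[
r=[W_1,\dots,W_{d-1},f(W_d,W_d)\mid X_d],\qquad s=f(f(X_0,u),f(r,v)).
\]
Let $\Phi_i$ be the equation $L_i\unif[f(W_i,W_i)\mid X_i]$, and let $\UU'=E_0\cup\{\Phi_0\}$. The instance $\UU'\theta^n$ is unifiable iff
\begin{equation}\label{eq:inst}
\UU'\cup\{L_i\unif f(s_i,L_{i+1})\mid i<n\}
\end{equation}
is. We claim that this holds for all $n$ iff (\ref{eq:data}) is consistent.

Let $d\mid i$ and $i+d\leq n$, and take a solution of (\ref{eq:inst}) that satisfies $\Phi_i$. It satisfies $s_i=f(W_i,W_i)$ and $L_{i+1}=X_i$. The former gives $u_i=v_i$ and $X_i=r_i$. Hence $L_{i+1}=r_i$, and removing $d-1$ list elements gives $\Phi_{i+d}$. By induction, every finite part of (\ref{eq:data}) follows from (\ref{eq:inst}) for large $n$.

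Conversely, let (\ref{eq:data}) be consistent and $d\mid n$. Give the data variables values that solve $E_0$ and $u_i\unif v_i$ for all multiples $i<n$ of $d$. Give arbitrary values to the remaining $X_j$ and $W_j$ with $j\geq n$, and define $L_n$ by $\Phi_n$. Then, for $i=n-1,\dots,0$, assign values as follows:
\[
\begin{array}{ll}
W_i:=s_i,\quad L_i:=f(s_i,L_{i+1}) & \text{if } d\nmid i,\\[2pt]
X_i:=L_{i+1},\quad W_i:=f(X_i,u_i),\quad L_i:=f(s_i,L_{i+1})\qquad & \text{if } d\mid i.
\end{array}
\]
Each right side contains only variables that already have a value. Suppose $d\mid i$, $i<n$, and $\Phi_{i+d}$ holds. Then
$X_i=L_{i+1}=[W_{i+1},\dots,W_{i+d-1}\mid L_{i+d}]=r_i$.
Together with $u_i=v_i$ this gives $s_i=f(W_i,W_i)$, so $\Phi_i$ holds. We reach $\Phi_0$, which proves the claim.

It remains to turn $\UU'$ into a single equation. Let $K$ bound the indices in $E_0$, and put
\[
p=[e_0,\dots,e_K\mid *],\qquad e_j=f(f(Y_j,*),*),
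\]
where each $*$ is a different new variable with symbol $Y$. Take one more such variable $y$. Let $E_1$ consist of $E_0$, with $Y$ in place of $X$, and the equation $p\unif[f(y,y)\mid Y_0]$. For $n>K$, solving $L_0\theta^n\unif p$ just binds $Y_j$ to $X_j$ for $j\le K$, and each $*$ to a subterm of $L_0\theta^n$. This turns $E_1$ into $\UU'\theta^n$, with $y$ in place of $W_0$, which occurs in no $s_i$. So we may replace $\UU'$ by $\{L_0\unif p\}\cup E_1$.

The set $E_1$ is unifiable. Indeed, its last equation can be solved by binding only $Y_0$, $y$ and one $*$, and these do not occur in the copy of $E_0$. Let $\mu$ be an idempotent most general unifier of $E_1$, and put $t=p\mu$. As $\mu$ involves only variables with symbol $Y$, the set $\{L_0\theta^n\unif p\}\cup E_1$ is unifiable iff $L_0\theta^n\unif t$ is.\qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:one}
There is a term $s$, built from $f$ and variables with symbols $X$ and $W$, such that the following question is $\Pi^0_1$-complete for the fixed primitive schema $B(L)=f(s,L_1)$. Given a term $t$ built from $f$ and variables with symbol $Y$, is $\{L_0\unif t\}$ schematically unifiable?
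\end{theorem}
\begin{proof}
Take the fixed machine, a symbol $V^q$ for each state, and two new symbols $A,A'$ for each piece (\ref{eq:piece}). Let $E$ contain $V^h_0\unif V^h_1$ and, for each piece,
\[
A_0\unif f(V^q_0,A_\alpha),\qquad A'_0\unif f(V^{q'}_0,A'_\gamma).
\]
For an input $j$, let $E_0$ contain $V^{q_0}_j\unif f(V^h_0,V^h_0)$ and, for each piece, $A_\beta\unif A'_\epsilon$. Then $E_0$ is unifiable and $E$ does not depend on $j$. By Lemma~\ref{lem:gadget}, it suffices to show that $(E_0,E)$ is consistent iff $(q_0,j)$ does not halt.

Decomposing $A_\beta\unif A'_\epsilon$ gives $V^q_{\alpha i+\beta}\unif V^{q'}_{\gamma i+\epsilon}$ for every $i$. If $(q_0,j)$ halts, finitely many equations therefore imply $V^{q_0}_j\unif V^h_0$, and the occurs check fails.

Suppose $(q_0,j)$ does not halt. Fix a variable $z$, and map $V^q_i$ to $z$ if $(q,i)$ halts and to $f(z,z)$ otherwise. A configuration and its successor receive the same value. Given $N$, map $A_i$ to $z$ for $i\geq\beta+\alpha N$, and $A'_i$ to $z$ for $i\geq\epsilon+\gamma N$. Define the other $A_i$ and $A'_i$ by their equations, in descending order. Then $A_\beta$ and $A'_\epsilon$ become the same list of length $N$. Any given finite part of the system is solved in this way for large $N$.\qed
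\end{proof}

\begin{remark}
Renaming $X_i,W_i,L_i$ to $X_{2i},X_{2i+1},L_{2i}$ gives the same result for a uniform rule with a single side symbol. Semiloop unification~\cite{Cerna21} numbers the list in the opposite direction, as $[s_{n-1},\dots,s_0\mid\hat a]$. If $K$ bounds the indices of $s$, replacing each index $e$ of $s$ by $K-e$ makes these instances renamings of ours. So semiloop unification with three variable classes is undecidable too.
\end{remark}

\subsection{$\infty$-Stable Problems}

We recall what is needed from~\cite[Section 4 and Definitions 8--17]{Cerna23}. Cerna's calculus closes $\UU\theta^n$ under decomposition, orientation, symmetry of equations between variables, and transitivity. It never instantiates a variable. For a unifiable instance, the result is a set of bindings $y\unif r$. The \emph{store} $S_n$ is its least subset that contains a binding $y\unif r$ whenever one of the following holds.
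\begin{description}
\item[(S1)] $y$ is recursive and $r$ is not a side variable.
\item[(S2)] $y$ is a side variable, and some $x\unif s\in S_n$ has $y\in\VV(s)$, $y=x$ or $r=x$.
\item[(S3)] $y$ is a side variable of $z\theta^k$, for some $k$ and some recursive $z\in\VV(S_n)$.
\end{description}
The set $I_n$ of \emph{irrelevant variables} consists of the side variables that occur in an unstored binding of a side variable, but not in $S_n$. The substitution $\sigma_n$ maps variables equated in $S_n$ to one representative. The \emph{normalized store} $\overline{S_n}$ folds outermost non-variable subterms $L_d\theta^k$, with $d,k>0$, back into $L_d$. Put
\[
\kappa_n=|\VV(\overline{S_n}\sigma_n)|-|I_n|,\qquad
\kappa'_n=|\VV(\UU\theta^n)|-|\dom(\sigma_n)|-|I_n|.
\]
A threshold $n_0$ is computed from the problem. The problem is \emph{$\infty$-stable} if, for every $n\geq n_0$, either $\UU\theta^n$ is not unifiable or $\min_{k\leq n_0}\kappa_n/\kappa_k\leq1$. The example run in the appendix of~\cite{Cerna23} uses $\kappa'$ in place of $\kappa$. Everything below holds for both versions, and for any $n_0$.

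\begin{example}\label{ex:chain}
In the problem from the introduction, $L_n\unif M_n$ is stored by (S1), $X_n\unif g(X_{n-1})$ by (S3), and then every $X_{i+1}\unif g(X_i)$ with $i<n$ by (S2). So $I_n=\emptyset$, $\kappa_0=\kappa'_0=1$, and $\kappa_n=\kappa'_n=n+2$ for $n\geq1$. The problem is primitive and schematically unifiable, but not $\infty$-stable. This refutes Conjecture 1 of~\cite{Cerna23}.

Cerna's algorithm accepts only when it finds a map from a later store onto an earlier store $S_j$ that fixes their common variables. Here the later binding $X_{j+1}\unif g(X_j)$ has no possible image. So the algorithm does not accept, which refutes Conjecture 2.
\end{example}

\begin{theorem}[Undecidability under Stability]\label{thm:stable}
From a machine one can compute a primitive $\infty$-stable problem that is schematically unifiable iff $(q_0,1)$ does not halt. Hence no terminating and sound algorithm is complete for the primitive $\infty$-stable problems.
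\end{theorem}
\begin{proof}
\emph{A decreasing simulation.} Prefix the machine with two $\mathsf{div}$ loops that remove all factors $2$ and $3$. Now $(q_0,0)$ does not halt, and for $j\geq1$ the configuration $(q_0,j)$ halts iff the original machine does. Add a state $o$ and define
\[
\phi(q,j)=\begin{cases}
(q,\lfloor j/2\rfloor) & \text{if } q\in\{h,o\},\\
(o,\lfloor j/5\rfloor) & \text{if } q\notin\{h,o\}\text{ and }5\nmid j,\\
\text{the successor of }(q,j/5)\quad & \text{otherwise.}
\end{cases}
\]
This map strictly decreases every positive register value. Factors $5$ do not affect the tests. So if $\phi$ leads some $(q_0,j)$ to $(h,0)$, the machine halts. If $(q_0,1)$ halts in $k$ steps, then $\phi$ leads $(q_0,5^k)$ to $(h,0)$.

The map $\phi$ is a finite union of pieces (\ref{eq:piece}) with $\beta<\alpha$, $\epsilon<\gamma$, and $(\alpha,\gamma)$ among $(2,1)$, $(5,1)$, $(5,p)$, $(5p,1)$, $(5p,p)$. Add the piece $(q_0,i)\mapsto(o,i)$, and let $R$ be the total number of pieces. In each of them $\gamma\leq\alpha$, and both numbers divide $30$.

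Let $H$ be the undirected graph on configurations whose edges are given by the pieces. If the machine halts, then some $(q_0,5^k)$ is connected to both $(h,0)$ and $(o,0)$. Otherwise the configurations that $\phi$ leads to $(h,0)$ include none with state $q_0$ or $o$, and they form a component. So $(h,0)$ and $(o,0)$ are connected iff the machine halts.

\emph{The problem.} Write $x(q,30i+r)$ for the variable $X^{q,r}_i$, where $0\leq r<30$. For each piece $\rho$ take two recursive symbols with
\begin{align*}
B(L^\rho)&=[x(q,\beta),x(q,\alpha+\beta),\dots,x(q,30-\alpha+\beta)\mid L^\rho_1],\\
B(M^\rho)&=[x(q',\epsilon),x(q',\gamma+\epsilon),\dots,x(q',30-\gamma+\epsilon)\mid M^\rho_1].
\end{align*}
Take one further recursive symbol $K$ with $B(K)=Z_0$, and let $N=|Q|+1+3R$. With distinct constants $a$ and $b$, the set $\UU$ consists of all $L^\rho_0\unif M^\rho_0$ and
\[
x(o,0)\unif a,\qquad x(h,0)\unif b,\qquad K_0\unif[Y_1,\dots,Y_N\mid Y_0].
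\]
Let $n\geq1$, and let $H_n$ be the restriction of $H$ to register values below $30n$. The list equations of $\UU\theta^n$ decompose into the equations between variables given by the edges of $H_n$, and one equation per piece between $L^\rho_n$ and a suffix of $M^\rho_0\theta^n$. The variable $L^\rho_n$ occurs nowhere else. The last equation of $\UU$ becomes a binding of $Z_0$ that shares no variable with the rest. Hence $\UU\theta^n$ is unifiable iff $H_n$ does not connect $(o,0)$ and $(h,0)$. This gives the stated equivalence.

\emph{Stability.} For $n=0$ all bindings are stored, by (S1) or (S3). Thus $I_0=\emptyset$ and $\kappa_0=\kappa'_0>N$.

Let $n\geq1$ and let $\UU\theta^n$ be unifiable. The binding of $Z_0$ is not stored, so its $N+2$ variables belong to $I_n$. Since $\phi$ is decreasing, each component of $H_n$ contains a configuration with register value $0$. So there are at most $|Q|+1$ components. The calculus derives all equations between distinct variables of a component. If one variable of the component occurs in $S_n$, then (S2) stores all these equations, and $\sigma_n$ merges the component into one variable. Otherwise the component is a singleton or lies in $I_n$. Besides these variables, $\UU\theta^n$ contains only the $2R$ recursive variables $L^\rho_n,M^\rho_n$. Therefore $0<\kappa'_n\leq|Q|+1+2R\leq N$.

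Normalization introduces at most one further variable for each of the $R$ suffixes. So $|\VV(\overline{S_n}\sigma_n)|\leq N$, and $\kappa_n\leq N-(N+2)<0$. In both versions no denominator vanishes, and the ratio for $k=0$ is at most $1$.\qed
\end{proof}

The argument in~\cite{Cerna23} infers periodic behaviour from two stores that agree up to normalization and renaming. In the problems above, a folded suffix hides a word of unbounded length over the finitely many classes of variables, and the later instances depend on this word.

\section{Properties of Periodic Systems}\label{sec:props}

We now measure how much information passes from one layer to the next.

\begin{definition}[Width]\label{def:width}
A set of nodes of $G(P)$ \emph{spans} $n$ if it has a node in a layer $\leq n$ and a node in a layer $\geq n$. The \emph{width} of an equivalence relation is the supremum, over $n$, of the number of classes that span $n$. The width of $\UU_\Theta$ is that of $\sim_P$ for $P=P(\UU_\Theta)$.
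\end{definition}

Finite width limits neither the size of a class nor the depth of the terms in a unifier. In Example~\ref{ex:chain}, each class lies within two adjacent layers, so the width is finite although the store grows.

\subsection{Recognizing Bounded Width}

\begin{definition}[Frame]
Fix $P=(E_0,E)$ and $w\in\Nat$. A \emph{frame} consists of an ordered set $C=\{1,\dots,r\}$ with $r\leq w$, a map $\nu:T\to C$, a status
$\mathsf{waiting}<\mathsf{active}<\mathsf{finished}$
for each element of $C$, and an expression $\lambda(c)=g(c_1,\dots,c_k)$ for each active $c$, where $g$ occurs in $P$ and all $c_i<c$. We require:
\begin{description}
\item[(F1)] for $t=g(t_1,\dots,t_k)\in T$, the element $\nu(t)$ is active and has the expression $g(\nu(t_1),\dots,\nu(t_k))$;
\item[(F2)] $\nu(s)=\nu(t)$ for $s\unif t\in E$.
\end{description}
The frame is \emph{initial} if also $\nu(s)=\nu(t)$ for $s\unif t\in E_0$. We write $F\Rightarrow F'$ if there is a strictly increasing partial map $\iota:C\to C'$ such that:
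\begin{description}
\item[(T1)] $\iota(\nu(X_{e+1}))=\nu'(X_e)$ for all $X_{e+1}\in T$;
\item[(T2)] the status of $\iota(c)$ is at least that of $c$;
\item[(T3)] if $c$ and $\iota(c)$ are both active, then $\iota$ is defined on the arguments of $\lambda(c)$ and maps $\lambda(c)$ to $\lambda'(\iota(c))$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:frames}
There is an infinite sequence $F_0\Rightarrow F_1\Rightarrow\cdots$ with $F_0$ initial iff $G(P)$ has a valid closed relation of width at most $w$.
\end{lemma}
\begin{proof}
Given such a relation, order its classes linearly so that children precede parents. This is possible because there is no cycle. Let $F_n$ consist of the classes that span $n$, in this order, and let $\nu_n(t)$ be the class of $(t,n)$. A class is waiting if it has no labelled node in a layer $\leq n$, active if the set of its labelled nodes spans $n$, and finished otherwise. Children lie in the same layer as their parent, so the child classes of an active class also span $n$. They and the unique label of the class define $\lambda$. Conditions (F1) and (F2) hold, and $F_0$ is initial. The identity on the classes that span both $n$ and $n+1$ satisfies (T1)--(T3).

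Conversely, given the sequence, glue disjoint copies of the sets $C_n$ along the maps $\iota_n$. These maps are injective, so each resulting element has exactly one representative in $C_n$ for all $n$ in some interval, and no others. Relate $(s,i)$ and $(t,j)$ if $\nu_i(s)$ and $\nu_j(t)$ are the same element. This relation has width at most $w$. It contains the links, by initiality, (F2) and (T1). By (T2), an element is active during an interval, and by (T3) its expression is constant there. With (F1), it follows that the relation is closed and has no clash.

Every edge between classes descends in the order of some $C_n$. After gluing, $C_0\cup\dots\cup C_n$ meets $C_{n+1}$ only in $C_n\cap C_{n+1}$, where the two orders agree. Two linear orders that agree on their intersection extend to a linear order on their union. By induction, each $C_0\cup\dots\cup C_n$ has a linear order extending those of $C_0,\dots,C_n$. Hence there is no cycle.\qed
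\end{proof}

\subsection{Bounding the Width}\label{sec:tame}

We bound the width by comparing $\sim_P$ with a larger relation that is easy to compute.

\begin{definition}[Tameness]
The \emph{envelope} of $P$ is defined like $G(P)$, but has the nodes $T\times\Int$, and its links are all translates of those of $G(P)$. Let $\approx$ be its least closed relation, which is invariant under translation. Terms $s,t\in T$ have the same \emph{sort} if $(s,i)\approx(t,j)$ for some $i,j$. A sort is \emph{loose} if it contains a term $t$ with $(t,i)\approx(t,j)$ for some $i\neq j$. The \emph{sort graph} has an edge from the sort of each $g(t_1,\dots,t_k)\in T$ to the sort of each $t_i$.

The system $P$ is \emph{tame} if no loose sort lies on a cycle of the sort graph. A problem $\UU_\Theta$ is tame if $P(\UU_\Theta)$ is.
\end{definition}

In particular, $P$ is tame if some closed relation on the envelope never relates $(t,i)$ and $(t,j)$ for $i\neq j$.

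\begin{example}
Example~\ref{ex:chain} is tame by this criterion. So is $L_0\unif M_0$ with
\[
B(L)=f(X_0,f(L_1,M_2)),\qquad B(M)=f(g(X_1),f(M_1,L_2)),
\]
whose schema is progressive and mutually recursive, but not steady.

Example 8 of~\cite{Cerna23} is $L_0\unif f(Y_0,f(Y_1,Y_0))$ with $B(L)=f(f(X_0,f(X_1,X_0)),L_1)$. Assign the numbers $n$, $n+2$, $n+4$ to $L_n$, $Y_n$, $X_n$. This extends to the envelope so that linked nodes agree, and a labelled node with number $j$ has children with numbers $j+2$ and $j+1$. Having the same number is a closed relation, so this problem is tame as well.
\end{example}

\begin{lemma}\label{lem:tame}
Tameness is decidable in polynomial time. If $P$ is tame and has size $m$, then every class of $\sim_P$ on a cycle is finite, and $\sim_P$ has width at most
\[
w(m)=m\,(2\cdot3^m+1)\sum_{j=0}^{m}m^j=2^{O(m\log m)}.
\]
\end{lemma}
\begin{proof}
We maintain a partition of $T$ into blocks and integers $\pi(t)$, initially singletons and zeros, with the invariant
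\begin{equation}\label{eq:inv}
s,t\text{ in one block and } i+\pi(s)=j+\pi(t)\quad\Longrightarrow\quad(s,i)\approx(t,j).
\end{equation}
A \emph{demand} $(s,t,e)$ records that $(s,n)\approx(t,n+e)$ for all $n$. Each kind of link gives demands with $e\in\{0,1\}$. Two terms $s=g(s_1,\dots,s_k)$ and $t=g(t_1,\dots,t_k)$ in one block give the demands $(s_i,t_i,\pi(s)-\pi(t))$, which are correct by (\ref{eq:inv}).

While some demand $(s,t,e)$ joins different blocks, add a constant to $\pi$ on one of them so that $\pi(s)-\pi(t)=e$, and merge them. This preserves (\ref{eq:inv}). If $D\geq1$ bounds the differences of $\pi$ within blocks, then $|e|\leq D$, and $3D$ bounds them after the merge. There are fewer than $m$ merges, so all differences stay at most $\Delta=3^m$. Keeping the minimum in each block at $0$, we need only polynomial time.

Now mark every block that contains a demand with $\pi(s)-\pi(t)\neq e$, and every block reachable from such a block by passing to arguments. In a block of the first kind, some term $t$ has $(t,i)\approx(t,j)$ with $i\neq j$. By (\ref{eq:inv}) and closedness, this property spreads to all terms of all marked blocks. Conversely, relate $(s,i)$ and $(t,j)$ if $s,t$ lie in one block, and either the block is marked or $i+\pi(s)=j+\pi(t)$. This relation meets all demands, and marks are inherited by arguments. So it is closed and contains $\approx$. Hence the blocks are the sorts and the marked blocks are the loose sorts, which proves the first claim.

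Let $P$ be tame. Since ${\sim_P}\subseteq{\approx}$, each class of $\sim_P$ has a sort. If that sort is not loose, the layers of the class differ by at most $\Delta$. A cycle of classes gives a cycle of sorts, so all classes on cycles are finite.

Fix $n$, and call a class \emph{near} if it has a node in a layer between $n-\Delta$ and $n+\Delta$. At most $m(2\Delta+1)$ classes are near. Let $c$ span $n$ without being near. The class $c$ is connected by links and by pairs of corresponding children of related nodes. One of these pairs must join a layer below $n-\Delta$ to a layer above $n+\Delta$. It cannot be a link, so it is a pair of children. Their parents lie in the same two layers. Thus $c$ is a child of a class that spans $n$ and has a loose sort.

Repeat this step until a near class is reached. By tameness the loose sorts encountered are distinct, so at most $m$ steps are needed. A class has at most one child class for each function symbol and argument position, hence at most $m$ in total. The bound follows.\qed
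\end{proof}

\section{Unifiability of Problems of Bounded Width}\label{sec:alg}

Algorithm~\ref{alg:main} takes an arbitrary problem and a number $w$.

\begin{algorithm}
\DontPrintSemicolon
$P\leftarrow P(\UU_\Theta)$\;
\If{there are frames $F_0,F$ for $P$ and $w$, with $F_0$ initial and $F_0\Rightarrow^*F\Rightarrow^+F$}{\Return $\top$}
\Return $\bot$
\caption{$\mathit{wUnif}(\UU_\Theta,w)$}\label{alg:main}
\end{algorithm}

\begin{theorem}[Termination]\label{thm:term}
For every problem $\UU_\Theta$ and every $w$, $\mathit{wUnif}(\UU_\Theta,w)$ can be computed in space polynomial in $w$ and the size of $\UU_\Theta$.
\end{theorem}
\begin{proof}
A frame has polynomial size. Given $\iota$, conditions (T1)--(T3) can be checked in polynomial time. So Line 2 can be tested nondeterministically while keeping three frames, and Savitch's theorem applies.\qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
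For every problem $\UU_\Theta$ and every $w$, if $\mathit{wUnif}(\UU_\Theta,w)=\top$, then $\UU_\Theta$ is schematically unifiable.
\end{theorem}
\begin{proof}
Repeating the loop at $F$ gives an infinite sequence of frames. By Lemma~\ref{lem:frames} and Proposition~\ref{prop:valid}, $P$ is consistent. Apply Lemma~\ref{lem:trans}.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\UU_\Theta$ have width at most $w$, and let $P=P(\UU_\Theta)$. Assume that $\Theta$ is steady, or that $\Theta$ is progressive and every class of $\sim_P$ on a cycle is finite. If $\UU_\Theta$ is schematically unifiable, then $\mathit{wUnif}(\UU_\Theta,w)=\top$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trans} and Proposition~\ref{prop:valid}, $\sim_P$ is valid. Lemma~\ref{lem:frames} gives an infinite sequence of frames. There are finitely many frames, so one of them repeats.\qed
\end{proof}

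The bound need not be known in advance. Trying $w=1,2,\dots$, and in parallel searching for a non-unifiable instance, decides every problem that meets these hypotheses for some $w$. For tame problems we can determine the exact complexity.

\begin{theorem}[Complexity]\label{thm:tame}
Schematic unifiability of tame problems with a steady or progressive schema is EXPSPACE-complete. It is EXPSPACE-hard already for tame primitive problems with two recursive symbols.
\end{theorem}
\begin{proof}
For membership, run the algorithm with the bound $w(m)$ of Lemma~\ref{lem:tame}, and apply Theorems~\ref{thm:term}--\ref{thm:complete}. We prove hardness in four steps.

\emph{Horn clauses.} Fix a deterministic Turing machine that decides an EXPSPACE-complete language, and an input. Write its configurations consecutively as $\tau_0\tau_1\cdots$, repeating the last one forever. Each begins with a separator and has length $S=\ell+2^k$, where $\ell$ and $k$ are polynomial in the input length. The first consists of $\ell$ known letters followed by $2^k$ blanks. With the state attached to the scanned letter, there is a total function $\varphi$ such that $\tau_{n+S+1}=\varphi(\tau_n,\tau_{n+1},\tau_{n+2})$. Take the fact $D^0(0)$ and the following clauses, for $n\in\Nat$:
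\[
\begin{array}{ll}
D^j(n)\to D^{j+1}(n),\quad D^j(n)\to D^{j+1}(n+2^j)\qquad & (j<k),\\[2pt]
D^0(n)\to C^{\tau_e}(n+e) & (e<\ell\text{ or }e=S),\\[2pt]
D^k(n)\to C^{\mathit{blank}}(n+\ell), & \\[2pt]
\multicolumn{2}{l}{C^{\tau}(n)\wedge C^{\tau'}(n+1)\wedge C^{\tau''}(n+2)\to C^{\varphi(\tau,\tau',\tau'')}(n+S+1),}\\[2pt]
C^\tau(n)\to J(n) & (\tau\text{ contains the rejecting state}).
\end{array}
\]
By induction, they derive $D^j(n)$ exactly for $n<2^j$, and $C^\tau(n)$ exactly for $\tau=\tau_n$. So some $J(n)$ is derivable iff the machine rejects. Order the atoms first by $n$ and then by $D^0<\dots<D^k<C^\tau<J$. Every conclusion is greater than its premises.

\emph{A periodic system.} Take symbols $R,\bar R$ for each predicate $R$, and symbols $G,\bar G$ for each premise of each clause. For $R\neq J$, add the periodic equations
\[
R_0\unif g_R(G^1_0,\dots,G^r_0),\qquad \bar R_0\unif g_R(\bar G^1_0,\dots,\bar G^r_0),
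\]
where the arguments belong to the premises with predicate $R$. Add $J_0\unif a$ and $\bar J_0\unif b$. For a clause with conclusion $R(n+e)$, whose $i$-th premise has argument $n+e_i$ and symbols $G^i,\bar G^i$, where $1\leq i\leq j$, add the periodic equations
\begin{equation}\label{eq:wire}
R_e\unif G^1_{e_1},\qquad \bar G^i_{e_i}\unif G^{i+1}_{e_{i+1}}\quad(i<j),\qquad \bar G^j_{e_j}\unif\bar R_e.
\end{equation}
The only initial equation is $D^0_0\unif\bar D^0_0$.

Let $\mathcal A$ be a set of atoms that contains the fact and is closed under the clauses. Take the equivalence generated by the links and, for each $R(n)\in\mathcal A$, by the pair $R_n,\bar R_n$ and the pairs of their corresponding arguments. Each clause instance contributes a path from $R_{n+e}$ to $\bar R_{n+e}$ whose inner variables belong to no other instance. The path is unbroken exactly when all premises are in $\mathcal A$, and then so is the conclusion. Hence two distinct labelled nodes are related only if they define $R_n$ and $\bar R_n$ for some $R(n)\in\mathcal A$, and the relation is closed.

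If $\mathcal A$ is the set of derivable atoms, induction on derivations shows that this is the least closed relation. It has no cycle, since each edge leads to the class of a greater atom or to a class without labels. It has a clash iff some $J(n)$ is derivable. So the system is consistent iff the machine accepts. Taking instead all atoms with $n\in\Int$ gives a closed relation on the envelope in which no class contains a term in two layers. So there is no loose sort.

\emph{Short indices.} The indices in (\ref{eq:wire}) can be exponential. We replace each variable $A_e$ there by $A'_0$, where $A'$ is a new symbol constrained by $A'_n=A_{n+e}$. By writing $e$ in binary and composing, it suffices to express this constraint for $e=2^i$. Put $V^i=A'$ and $W^i=A$. With otherwise new symbols, take the periodic equations
\[
V^0_0\unif W^0_1,\qquad V^j_0\unif f(V^{j+1}_0,Z^j_0),\qquad W^j_0\unif f(Z^j_0,W^{j+1}_0)\qquad(j<i).
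\]
By induction on $j$, their closure identifies exactly the variables in the sets
\[
\{V^0_n,W^0_{n+1}\}\quad\text{and}\quad\{V^{j+1}_n,\ Z^j_{n+2^j},\ W^{j+1}_{n+2^{j+1}}\},
\]
omitting variables with negative index, except in the envelope. The sets at level $i$ add only new unlabelled variables to the classes of the $A_n$. All new edges lead from one level to the next. Thus no clash, cycle or loose sort is created, and the system now has polynomial size.

\emph{A primitive problem.} Let the resulting system be $(E_0,\{u^i\unif v^i\mid 1\leq i\leq r\})$. With a new function symbol $g$, put
\[
B(L)=g(u^1,\dots,u^r,L_1),\quad B(M)=g(v^1,\dots,v^r,M_1),\quad \UU=E_0\cup\{L_0\unif M_0\}.
\]
In $P(\UU_\Theta)$ and in its envelope, this adds for each $n$ one class, consisting of the names of $L_n$, $M_n$ and their bases. Decomposing this class gives the next such class and the periodic equations in layer $n$. So $\UU_\Theta$ is tame, and by Lemma~\ref{lem:trans} it is schematically unifiable iff the machine accepts.\qed
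\end{proof}

\section{Conclusion}\label{sec:concl}

Schematic unification is undecidable for one fixed primitive rule, and it is undecidable for primitive $\infty$-stable problems. Bounding the width restores decidability for steady schemata, and for progressive schemata when the classes on cycles are finite. Over both kinds of schemata, the tame problems form an efficiently recognizable, EXPSPACE-complete fragment.

Three questions remain. First, Theorem~\ref{thm:one} uses two side symbols in its rule, and we do not know whether a single primitive rule with one side symbol, the main case of~\cite{Cerna21}, is decidable. Second, unifying two lists that advance at different rates can give infinite width even when they share no variables, so a notion of width with several independent indices would cover more problems. Third, a loop of frames is a finite certificate of unifiability, but a resolution calculus such as that of~\cite{CLL21} would also benefit from a finite description of most general unifiers.

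\end{document}
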